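# Private Closing Prices from Ordering Alone in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentially private market makers usually perturb trades or prices, and someone has to pay for the perturbation. We show that the order of execution alone can make the closing price of a block private. We study a feeless two-asset constant function market maker with a smooth trading curve of positive curvature, whose reserves are of order $L$ times the largest trade. A block has $n$ trades that specify the amount tendered, and a constant fraction of them are sizable trades in each direction. The adversary knows every trade but one and sees the closing price to $O(\log L)$ bits, but does not see the order.

As $L\to\infty$, a uniformly random order is differentially private once $n$ is a large multiple of $L^{2/3}$, and is not private when $n=o(L^{2/3})$. Near this threshold the pool acts as the Gaussian mechanism, with an explicit variance generated by its own curvature. For the constant product curve, $L^{c}$ bits may be published, for some $c>0$. If the order may depend on the trades, the threshold falls to $L^{1/2+o(1)}$, which is optimal among ordering rules. Between the two thresholds we determine, up to a constant factor, the worst-case price deviation that privacy requires.

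## 1 Introduction

A constant function market maker (CFMM) quotes a price that is a fixed function of its reserves. Angeris, Evans and Chitra [AEC21] showed that an observer who queries the pool before and after a trade can therefore recover the trade, even if the reserves are hidden. They suggested batching trades or randomizing prices. Batching reveals the net flow, so it offers no protection against an observer who knows the other trades.

Chitra, Angeris and Evans [CAE21] asked how many trades are needed to hide one of them, and how much worse prices must become. They begin with *Simple Uniform Random Execution* (SURE), which executes a block in random order. The mechanism for which they state a privacy guarantee also splits trades and adds Laplace noise, and its privacy parameter grows with the curvature and the number of trades.

Noise is also the basis of the private prediction markets of [WFA15]. There it lets arbitrageurs inflict unbounded losses [CPV16] unless a fee is charged [FW18]. Later work on CFMMs computes the fee or subsidy that pays for the noise [GR23, Nak26]. This leaves two questions:

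- Can the order of execution provide differential privacy by itself, and how many trades does it need?
- What price deviation must traders accept in return?

The first question seems to have a negative answer, since a permutation does not change a sum. That reasoning is correct when all trades are denominated in one asset, as in the price model of [CAE21]. However, a standard swap specifies the amount *tendered*, so buys and sells are denominated in different assets. Such swaps do not commute. Their commutator is the curvature of the trading function.

We answer both questions for two-asset pools without fees, asymptotically in the depth $L$, on blocks with substantial flow in both directions. A random order makes the closing reserves fluctuate by about $n^{3/2}/L$ trade sizes. For $n$ near $L^{2/3}$, we prove that these fluctuations are Gaussian at every polynomial resolution (Theorem 1). It follows that the threshold for privacy under SURE is of order $L^{2/3}$, if the closing price is published to $O(\log L)$ bits (Theorem 2). For the constant product curve we allow $L^c$ bits (Theorem 3). The trades can be adversarial, and no Diophantine condition is placed on their sizes.

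We then consider all ordering rules. For fixed small $\epsilon,\delta$ and $L^{1/2+o(1)}\le n\le L^{2/3}$, the least worst-case price deviation is of order $n^{-1}\epsilon^{-1}\log(1+\epsilon/\delta)$. No rule is private when $n=o(\sqrt L)$ (Theorem 4).

In these mechanisms every trade is filled in full and the pool never leaves its curve, so there is no noise to finance. The guarantee covers the closing price, which is what the adversary of [CAE21, §3.1] observes. Unlike [WFA15, FW18], it does not cover every intermediate price. It also differs from noiseless privacy [BBG+11], which assumes random inputs, and from amplification by shuffling [EFM+19], which starts from local noise.

The order dependence of swaps is well known [BCL21], and ordering rules have been designed to control execution prices [FP22, MCLM24]. Laws of large numbers for permuted products of exponentials appear in [AP22, AN25]. Privacy needs a much finer statement, because the closing price is discrete and its low-order digits could identify a trade.

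Our proof borrows two ideas. The first is to generate commutators by exchanging segments of a word. Diaconis and Hough [DH21] introduced it for local limit theorems on nilpotent groups, and it was developed in [Hou19, BB23]. The second is to turn short words near the identity into a spectral gap, as in [Dol02, Var13]. Drogin and Hernández [DrH26] prove local limit theorems at very small scales for random isometries of the plane. Here the maps are diffeomorphisms that need not generate a finite-dimensional group, and they are sampled without replacement from an adversarial list.

## 2 Preliminaries

### 2.1 Constant function market makers

**Reserves.** Fix a smooth decreasing bijection $h:(0,\infty)\to(0,\infty)$ with $h''>0$. A pool of *depth* $L$ in *state* $x$ holds $Lx$ units of the first asset and $Lh(x)$ units of the second. Its marginal price is $g(x)=-h'(x)$. The constant product market maker has $h(x)=1/x$. A block opens in a state $x_0$, and we choose units so that $g(x_0)=1$.

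**Trades.** A trade is a number $\Delta\in[-1,1]$. Write $a=\max(\Delta,0)$ and $b=\max(-\Delta,0)$. A *sell* tenders $a$ units of the first asset and increases $x$ by $a/L$. A *buy* tenders $b$ units of the second asset and increases $h(x)$ by $b/L$. The trader receives the amount that keeps the pool on its curve. These maps are the flows, for times $a/L$ and $b/L$, of the vector fields
$$X=1,\qquad Y=-1/g .$$

**Curvature.** For vector fields on the line let $[V,W]=V'W-W'V$. Then
$$[X,Y]=(1/g)'=h''/g^2=:\kappa>0 .$$
The local price impact per unit traded, which is the curvature in the sense of [AEC20], is $\kappa(x_0)/L$.

**Blocks.** A block is a list $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_n)$. Put $A=\sum_i a_i$, $B=\sum_i b_i$ and $S=A-B$. If an order of execution passes through the states $x_1,\dots,x_n$, the change in the first reserve is
$$Z=L(x_n-x_0).$$
It determines, and is determined by, the closing price.

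The block is *$\theta$-two-sided* if at least $\theta n$ trades satisfy $\Delta_i\ge\theta$ and at least $\theta n$ satisfy $\Delta_i\le-\theta$. Some such assumption is necessary, since $Z$ does not depend on the order when all trades have the same direction.

**Conventions.** We fix $\theta\in(0,1/4]$, $\gamma\in(0,1/100]$ and $D\ge1$, and take $L$ sufficiently large. Constants may depend on $h,\theta,\gamma,D$. A quantity is *negligible* if it is $O(L^{-N})$ for every $N$. An event holds *with overwhelming probability* if its complement has negligible probability. Throughout, $G$ is a standard Gaussian.

### 2.2 Differential privacy

An *ordering rule* maps a block to a random order of execution. A *readout* is a monotone function of the state with finitely many values, such as the price rounded to a fixed number of bits.

**Definition 1** (cf. [DR14]). *For a given readout, an ordering rule is $(\epsilon,\delta)$-differentially private on $\theta$-two-sided blocks if the following holds. For any two such blocks that differ in one trade, the readouts $O,O'$ of their closing states satisfy*
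$$\mathbf{Prob}[O'\in E]\le e^\epsilon\,\mathbf{Prob}[O\in E]+\delta\qquad\text{for every set }E .$$

## 3 Problem Construction

### 3.1 Threat Model

As in [CAE21], the adversary Eve observes the pool before and after the block. We let her know the opening state exactly, together with every trade except the one she is attacking. She does not see the order or the amounts that other traders receive. In particular, the randomness that selects the order must stay secret. Execution is in exact arithmetic, and Eve sees a readout of the closing state.

### 3.2 Simple Uniform Random Execution

SURE executes the block in a uniformly random order. Define
$$m=\mathbf E Z,\qquad \sigma^2=\frac{\kappa(x_0)^2}{12L^2}\Big(B^2\sum_i a_i^2+A^2\sum_i b_i^2\Big).$$
On two-sided blocks, $\sigma=\Theta(n^{3/2}/L)$. For example, a constant product pool with $n/2$ unit trades in each direction has $\sigma^2=n^3/(12L^2)$.

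**Theorem 1** (SURE is a Gaussian mechanism). *Let $L^{1/2+\gamma}\le n\le L^{0.68}$, and let $\boldsymbol\Delta$ be $\theta$-two-sided. For every union $E$ of at most $L^D$ intervals,*
$$\mathbf{Prob}[Z\in E]=\big(1+O(L^{-1/20})\big)\,\mathbf{Prob}[m+\sigma G\in E]+O(L^{-D}).\tag{1}$$
*If a $\theta$-two-sided block $\boldsymbol\Delta'$ differs from $\boldsymbol\Delta$ only in trade $i$, then its outcome $Z'$ satisfies (1) with the same $\sigma$ and with $m+\Delta_i'-\Delta_i$ in place of $m$.*

The proof rests on four claims, proved in Appendices A–D. In these claims we let $x_0$ be any point of a fixed compact set $J$, without assuming $g(x_0)=1$. Since $n=o(L)$, the state stays near $J$. We may therefore modify $Y$ away from $J$ so that it is defined on $\mathbf R$ and all its derivatives are bounded. For functions, $O(\cdot)$ and $o(\cdot)$ refer to the norm of $C^r(\mathbf R)$ for every fixed $r$. Products of maps denote composition.

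**The leading term.** The effect of the order is governed by the weighted Mann–Whitney statistic
$$U=\sum_{i,j}a_ib_j\,\mathbf 1[\text{trade } i \text{ precedes trade } j].$$

**Claim 1.** *Let $n\le L^{0.68}$, and evaluate $g$ and $\kappa$ at $x_0$.*

1. *A composition of $j\le n$ trades with sell volume $\alpha$ and buy volume $\beta$ equals $\mathrm{id}+(\alpha X+\beta Y)/L+O(j^2/L^2)$.*
2. *For every order,*
$$Z=A-\frac Bg+\frac{\kappa B^2}{2gL}-\frac{\kappa U}{L}+R,\qquad R=O(n^3/L^2).$$
*Exchanging two adjacent trades changes $R$ by $O(n/L^2)$.*
3. *For a fixed order, changing trade $i$ changes $Z$ by $(a_i'-a_i)-(b_i'-b_i)/g+O(n/L)$.*

**Claim 2.** *Under the hypotheses of Theorem 1, $Z$ and $G$ can be coupled so that $(Z-m)/\sigma=G+O(L^{-1/10})$ with overwhelming probability.*

**Small scales.** Claim 2 says nothing about the low-order digits of $Z$. For instance, when all trades have size one, $U$ is an integer and the leading term lies on a lattice. The gaps are filled by higher commutators. The next claim produces a displacement of any prescribed polynomially small size from a bounded number of typical orders.

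**Claim 3.** *Fix $k\ge1$ and let $L^{\gamma/2}\le\ell\le L^{0.66}$. Put $t=\ell^{3/2}/L^2$ if $k=1$, and $t=\ell^2/L^{k+1}$ if $k\ge2$. For any $\theta$-two-sided list of $3\ell$ trades, there are dependent random maps $F_1,\dots,F_{2^k}$ with the following properties. Each $F_i$ is the composition of these trades in a uniformly random order. With probability at least a constant $c>0$,*
$$F_1F_2^{-1}F_3F_4^{-1}\cdots F_{2^k-1}F_{2^k}^{-1}=\mathrm{id}+tV,\qquad V=O(1),\quad |V(x_0)|\ge c .$$

A function that oscillates at a frequency close to $1/t$ cannot be nearly invariant under this map. So averaging it over the orders of a segment shrinks its $L^2$ norm. Repeating this over many segments gives the following.

**Claim 4.** *Under the hypotheses of Theorem 1, $\mathbf E e^{i\omega Z}$ is negligible, uniformly for $L^{0.04}/\sigma\le|\omega|\le L^D$.*

*Proof of Theorem 1.* Let $\bar Z=(Z-m)/\sigma$, with characteristic function $\psi$, and let $\phi$ be the density of $G$. Choose an even Schwartz function $K$ whose Fourier transform $\hat K$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
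$$r=L^{-0.04},\qquad K_r(x)=K(x/r)/r,\qquad p(x)=\mathbf E K_r(x-\bar Z).$$
Esseen's smoothing inequality [Fel71, §XVI.3] gives, for every $\Omega>0$,
$$\sup_x\Big|\mathbf{Prob}[\bar Z\le x]-\int_{-\infty}^xp\Big|\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\psi(\omega)|\,|1-\hat K(r\omega)|}{|\omega|}\,d\omega+\frac{24\sup|p|}{\pi\Omega}.\tag{2}$$
The integrand vanishes for $|\omega|\le1/r$, and $\sup|p|=O(1/r)$. Take $\Omega$ to be an arbitrarily large power of $L$ and apply Claim 4. The left side of (2) is then negligible, so it suffices to estimate $\int_Ep$.

The function $K^*(y)=\sup_{|u|\le1}|K'(y+u)|$ decreases rapidly. By Claim 2, up to a negligible error,
$$|p(x)-\mathbf EK_r(x-G)|\le O(L^{-0.1}/r)\;\mathbf EK_r^*(x-G).$$
By Fourier inversion, $\mathbf EK_r(x-G)-\phi(x)$ is negligible.

Suppose $|x|\le\log L$. Then $\phi$ changes by a bounded factor within distance $1/\log L$ of $x$, and $K_r^*$ is negligible beyond that distance. Hence $p(x)=(1+O(L^{-0.06}))\phi(x)$ up to a negligible error. The integrals of $|p|$ and $\phi$ over $|x|>\log L$ are negligible, again by Claim 2. This proves (1).

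For the neighboring block, Claim 1 gives $m'=m+d+O(n/L)$, where $d=(a_i'-a_i)-(b_i'-b_i)/g(x_0)$. Also $\sigma'/\sigma=1+O(1/n)$. Within $\log L$ standard deviations of $m+d$, the densities of $m'+\sigma'G$ and $m+d+\sigma G$ thus have ratio $1+O(n^{-1/2}\log L)$. Outside this range both have negligible mass. Finally, $d=\Delta_i'-\Delta_i$ when $g(x_0)=1$. ∎

The proof applies to every opening state in $J$, with a shift $d=O(1)$. We use this below.

### 3.3 Differential Privacy

**Theorem 2** (Privacy threshold of SURE).

(a) *Let $n\ge L^{2/3}$ and $L^{-D}\le\delta\le1/2$. For every readout with at most $L^D$ values, SURE is $(\epsilon,\delta)$-differentially private on $\theta$-two-sided blocks, with*
$$\epsilon=O\Big(\frac{L\sqrt{\log(1/\delta)}}{n^{3/2}}+L^{-1/100}\Big).$$

(b) *Suppose also that $n\ge L^{0.68}$, that Eve owns $k\le L^D$ of the trades, and that she sees the readout just before and after each of them. Every other trade has the guarantee in (a), with $\delta$ replaced by $\delta+kL^{0.68}/n$.*

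(c) *Let $n\le L^{2/3}$. From the other trades and $Z$ rounded to a multiple of $\eta$, Eve can estimate any given trade with root mean square error $O(n^{3/2}/L+\eta)$.*

*Proof.* First let $L^{2/3}\le n\le L^{0.68}$. Put $\mu=|d|/\sigma=O(L/n^{3/2})$ and $\epsilon_0=\mu^2/2+\mu\sqrt{2\log(4/\delta)}$. Under $m+d+\sigma G$, the likelihood ratio with respect to $m+\sigma G$ exceeds $e^{\epsilon_0}$ with probability at most $\delta/4$. Any set of readout values corresponds to a union of at most $L^D$ intervals. Since $e^{\epsilon_0}\le L$, Theorem 1 with a larger $D$ gives (a), with $\epsilon=\epsilon_0+O(L^{-1/20})$.

For longer blocks, divide the positions into consecutive windows of length between $L^{0.68}/3$ and $L^{0.68}$. Condition on the window containing trade $i$, on the set of trades in it, and on the order outside it. The order inside the window is uniform. Its opening state is the same for both blocks, and the remaining trades apply a fixed increasing map to its closing state. Eve's view is therefore constant on each of at most $L^D$ intervals of that closing state.

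The previous paragraph now applies, with $\sigma=\Theta(L^{0.02})$, provided that the window is $\theta/3$-two-sided and opens in a fixed compact set $J$. We show that both conditions hold with overwhelming probability.

Given the position of trade $i$, the other trades are in uniform order. By Hoeffding's inequality for sampling without replacement, any $j$ fixed positions among them fail to be $\theta/2$-two-sided with probability at most $2e^{-cj}$. This gives the first condition.

For the second, choose $M>x_0$ with $g(M)\le\theta^2/4$. Suppose the window opens above $M+2$. Then it is immediately preceded by a run of at least $L$ trades during which the state stays above $M$ and increases overall. Each trade in the run raises the state by at most $1/L$. Each buy of size at least $\theta$ lowers it by at least $4/(\theta L)$. So the run is not $\theta/2$-two-sided, an event of probability at most $\sum_{j\ge L}2e^{-cj}$. The same argument bounds the other reserve. This proves (a).

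For (b), the window contains one of Eve's trades with probability at most $kL^{0.68}/n$. Otherwise, each of her observations is a monotone function of the window's closing state. Her whole view is then constant on each of at most $(2k+1)L^D$ intervals, and the same proof applies.

For (c), generate the order from independent uniform arrival times. By Claim 1, changing one time changes $Z$ by $O(n/L)$. The Efron–Stein inequality gives $\mathbf{Var}\,Z=O(n^3/L^2)$. Also by Claim 1, $\mathbf EZ$ equals $\Delta_i+O(n/L)$ plus a known function of the other trades. Eve subtracts this function. ∎

### 3.4 Precision

Some limit on precision is unavoidable. Let $n\le L^{0.68}$, and vary one sell over $[\theta,1]$. For each order, $Z$ increases with slope $1+o(1)$. If $Z$ is rounded to a multiple of $\eta$, the sizes that can reproduce a readout of the original block have total measure $O((n!)^2\eta)$. Thus $O(n\log n)$ bits distinguish some neighboring block with certainty.

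For the constant product curve, a smaller power of $L$ bits is still safe.

**Theorem 3.** *Let $h(x)=1/x$. There is $c>0$ such that Theorem 1 holds for unions of at most $\exp(L^c)$ intervals, and Theorem 2(a) holds for readouts with at most $\exp(L^c)$ values.*

In this case trades act by Möbius maps, and the Solovay–Kitaev recursion [DN06] extends Claim 3 to much smaller displacements. The proof is in Appendix E.

## 4 Worst-Case Bounds

We now allow the order to depend on the trades. The *overshoot* of an order is the largest distance from a price $g(x_j)$ reached during the block to the interval between the opening and closing prices. It measures price movement that the net effect of the block does not explain. For $\epsilon>0$ and $0<\delta\le1/2$, put
$$\Lambda=\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)\ge1 .$$

**Theorem 4** (The optimal ordering rule). *Let $n\le L^{2/3}$. Let the readout be $Z$ rounded to the nearest multiple of $\eta$, where $L^{-D}\le\eta\le1$.*

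(a) *If $n\ge L^{1/2+\gamma}$ and $\Lambda\le L^\gamma$, some ordering rule is $(\epsilon,\delta)$-differentially private on $\theta$-two-sided blocks and always has overshoot $O(\Lambda/n)$ on them.*

(b) *If $3\le\Lambda\le n/4$, every ordering rule with this privacy guarantee has overshoot $\Omega(\Lambda/n)$ with positive probability on some $\theta$-two-sided block. Such a rule exists only if $n=\Omega(\sqrt{\Lambda L})$.*

Here the readout may be truncated to the range of attainable values of $Z$, so it has finitely many values.

Part (a) follows because the order can steer the closing state to any nearby grid point. Write $\kappa=\kappa(x_0)$, and define
$$v=L^{1/2+\gamma/2},\qquad m_0=S-\frac{\kappa(B-v)S}{2L}.$$

**Claim 5.** *Under the hypotheses of Theorem 4(a), let the block be $\theta$-two-sided and let $|z-m_0|\le3\Lambda+1$. Some order has $|Z-z|<\eta/2$ and overshoot $O(\Lambda/n)$.*

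The proof is in Appendix F. It uses Theorem 1 to reach the exact grid point.

*Proof of Theorem 4.* For (a), changing one trade changes $m_0$ by at most $3$. Draw $\zeta$ with density proportional to $e^{-\epsilon|\zeta|/3}$ on $[-3\Lambda,3\Lambda]$. Then $m_0+\zeta$ is $(\epsilon,\delta)$-differentially private. This is the truncated Laplace mechanism [GDGK20]: a shift by at most $3$ changes the density by a factor of at most $e^\epsilon$ on the common support, and moves mass at most $\delta$ outside it. Round $m_0+\zeta$ to a grid point $z$, and execute the order given by Claim 5. The readout is exactly $z$.

For (b), let $\boldsymbol\Delta^{(j)}$ have $\lceil n/4\rceil+j$ unit sells, $\lceil n/4\rceil$ unit buys, and zeros otherwise. Take $j=\lceil\Lambda\rceil-1$. Applying Definition 1 $j$ times between $\boldsymbol\Delta^{(0)}$ and $\boldsymbol\Delta^{(j)}$ gives the additive error
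$$\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}<\frac12 .$$
So the two blocks share a possible readout. The rule therefore uses, with positive probability, orders whose outcomes satisfy $|Z^{(0)}-Z^{(j)}|\le1$. Let $w$ be the larger of their overshoots.

Along either order, every price is within $O(|Z|/L)+w$ of $1$. A buy of size $b$ lowers the first reserve by $b$ times an average of $1/g$. Hence
$$|Z-S|\le Cn\big(|Z|/L+w\big)\le|Z|/4+Cnw .$$
Taking $S=0$ gives $|Z^{(0)}|\le\frac43Cnw$. Taking $S=j$ then gives $j\le\frac54+3Cnw$. Since $\Lambda\ge3$, it follows that $w=\Omega(\Lambda/n)$. Every order has overshoot $O(n/L)$, so $n^2=\Omega(\Lambda L)$. ∎

## 5 Conclusion

For two-sided blocks in a deep two-asset pool, curvature and a secret order are enough to protect individual trades from an observer of the rounded closing price. A uniform order needs about $L^{2/3}$ trades. The best ordering rule needs $L^{1/2+o(1)}$, and in the range of Theorem 4 its price cost is inversely proportional to the block size.

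These results are asymptotic, and we have not made the constants explicit. A proportional fee paid into a hidden account only rescales the trades and is covered. Fees that are added to the reserves make the state two-dimensional and are not covered, nor are pools with more than two assets. It would also be useful to protect trades against an adversary who owns more of the block than Theorem 2(b) allows.

## A Proof of Claim 1

A composition of $j$ trades is obtained by solving $\partial_sF_s=V_s\circ F_s$ for time at most $j/L$, with $V_s\in\{X,Y\}$. Grönwall's inequality, applied to this equation and its spatial derivatives, gives $F_s=\mathrm{id}+O(j/L)$. Substituting this back proves part 1. In particular, every composition of trades in the block has derivative $1+O(n/L)$.

Trades in the same direction commute. From a state $x$, a sell $a$ followed by a buy $b$ differs from the opposite order by $abY'(x)/L^2+O(L^{-3})$. Here $Y'(x)=-\kappa(x_0)+O(n/L)$. So putting the sell first increases $U$ by $ab$ and changes $Z$ by $-\kappa ab/L+O(n/L^2)$. It therefore changes $R$ by $O(n/L^2)$.

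When all buys come first, $U=0$, and Taylor expansion of the flow of $Y$ gives $R=O(n^3/L^2)$. Every order is reached from this one by at most $n^2$ adjacent exchanges. This proves part 2.

For part 3, the state just after trade $i$ changes by $\big((a_i'-a_i)-(b_i'-b_i)/g\big)/L+O(n/L^2)$. Later trades multiply the change by $1+O(n/L)$. ∎

## B Proof of Claim 2

Generate the order from independent uniform times $t_i\in[0,1]$. Changing one time changes $R$ by $O(n^2/L^2)$. By McDiarmid's inequality, with overwhelming probability
$$|R-\mathbf ER|\le n^{5/2}L^{-2}\log L=O(\sigma L^{-0.3}).$$

The function $q(s,t)=\mathbf 1[s<t]-\frac12-(t-s)$ is bounded and has mean zero in each variable. We have
$$U-\mathbf EU=\sum_i(Ab_i-Ba_i)\big(t_i-\tfrac12\big)+\sum_{i,j}a_ib_j\,q(t_i,t_j).$$
Sells and buys have disjoint indices. Applying the Marcinkiewicz–Zygmund inequality to each index shows that the double sum has $L^p$ norm $O_p(n)$ for every $p$. With overwhelming probability, it contributes at most $\sigma n^{-0.4}$ to $Z$.

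The linear term contributes $\sigma\sum_i\zeta_i$, where the $\zeta_i$ are independent and symmetric, $|\zeta_i|=O(n^{-1/2})$, and $\sum_i\mathbf E\zeta_i^2=1$. Embed this sum in a Brownian motion $\mathcal B$ by successively waiting for displacements of size $|\zeta_i|$. The waiting times are independent, with means $\mathbf E\zeta_i^2$ and $L^p$ norms $O_p(1/n)$. Their sum $\tau$ therefore satisfies $\|\tau-1\|_p=O_p(n^{-1/2})$.

With overwhelming probability, $|\tau-1|\le n^{-0.45}$, and then $|\mathcal B(\tau)-\mathcal B(1)|\le n^{-0.2}\le L^{-0.1}$. Take $G=\mathcal B(1)$. ∎

## C Proof of Claim 3

**Commutators.** For maps, write $[F,H]=FHF^{-1}H^{-1}$. Suppose that $F=\mathrm{id}+s(V+o(1))$ and $H=\mathrm{id}+s'(W+o(1))$, with $V,W=O(1)$ and $s,s'=o(1)$. Then
$$[F,H]=\mathrm{id}+ss'\big([V,W]+o(1)\big).\tag{3}$$
Indeed, with $u=F-\mathrm{id}$ and $\tilde u=H-\mathrm{id}$,
$$FH-HF=\tilde u\int_0^1u'(\mathrm{id}+y\tilde u)\,dy-u\int_0^1\tilde u'(\mathrm{id}+yu)\,dy,$$
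and $[F,H]-\mathrm{id}=(FH-HF)\circ(HF)^{-1}$. Similarly, conjugation by a map $\mathrm{id}+o(1)$ preserves the form $\mathrm{id}+s(V+o(1))$.

**A bracket that does not vanish.** Every vector field $V$ satisfies
$$[Y,V]-Y\cdot[X,V]=-\kappa V.\tag{4}$$
So if $|V(x_0)|$ is bounded below, then so is one of $|[X,V](x_0)|$ and $|[Y,V](x_0)|$. Starting from $V_1=[X,Y]=\kappa$, we can choose $X_2,\dots,X_k\in\{X,Y\}$ such that $V_j=[X_j,V_{j-1}]$ satisfies $|V_k(x_0)|\ge c$.

**The orders.** Put the $3\ell$ trades in uniform order. Cut the first $\ell$ into two consecutive pieces $P_1,Q_1$ at an independent $\mathrm{Binomial}(\ell,1/2)$ position. Cut the next $\ell$ into $P_2,Q_2$ in the same way. For $3\le j\le k$, let $P_j$ be the single trade in position $2\ell+j$, and let $Q_j$ be empty. Identify each piece with its composition. Any fixed rearrangement of the pieces again gives a uniform order.

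Set $w_0=Q_1$ and, for $1\le j\le k$,
$$w_j=\big(P_jw_{j-1}P_j^{-1}\big)\big(Q_jw_{j-1}Q_j^{-1}\big)^{-1}=Q_j\,[Q_j^{-1}P_j,\,w_{j-1}]\,Q_j^{-1}.$$
Then $w_1=[P_1,Q_1]$, and $w_k$ is a product of $2^{k-1}$ maps $Mw_1^{\pm1}M^{-1}$. Each $M$ is a composition of one piece from each of the levels $2,\dots,k$. If $N$ is the composition of all unused trades, then
$$Mw_1M^{-1}=(MP_1Q_1N)(MQ_1P_1N)^{-1}.$$
Hence $w_k$ is a product of the form required in the claim.

**The size of $w_k$.** With probability at least $c$, the first two groups of $\ell$ trades are $\theta/2$-two-sided, and each $P_j$ with $j\ge3$ is a trade of size at least $\theta$ along $X_j$. Condition on such a choice of the groups and single trades. Let $s_i=1$ if trade $i$ lies in $P_1$ or $P_2$, and $s_i=-1$ if it lies in $Q_1$ or $Q_2$. These signs are independent and uniform. Define
$$W_j=\ell^{-1/2}\sum_{i\in\text{group }j}s_i(a_iX+b_iY)\quad(j=1,2),$$
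$$W_0=\frac1{2\ell}\sum_{i\in\text{group }1}(a_iX+b_iY)=\alpha X+\beta Y .$$
Note that $\alpha,\beta\ge\theta^2/4$.

Suppose the coefficients of $X$ and $Y$ in $W_1$ and $W_2$ are at most $4$ in absolute value. Since $\ell^{3/2}=o(L)$, Claim 1 gives
$$Q_1=\mathrm{id}+\frac\ell L\big(W_0+o(1)\big),\qquad Q_j^{-1}P_j=\mathrm{id}+\frac{\sqrt\ell}L\big(W_j+o(1)\big)\quad(j=1,2).$$
Moreover,
$$[W_1,W_0]=\lambda_1V_1,\qquad\lambda_1=\ell^{-1/2}\sum_{i\in\text{group }1}s_i(a_i\beta-b_i\alpha).$$
Repeated use of (3) gives $w_k=\mathrm{id}+t(V+o(1))$ with $V=O(1)$. For $k=1$ we have $V=\lambda_1V_1$. For $k\ge2$, the value $V(x_0)$ is $\lambda_1\lambda(W_2)$ times the product of the sizes of $P_3,\dots,P_k$, where
$$\lambda(W)=[X_k,[\dots,[X_3,[W,V_1]]\dots]](x_0).$$

The functional $\lambda$ is linear, and $|\lambda(X_2)|=|V_k(x_0)|\ge c$. Both groups are two-sided and $a_ib_i=0$. So $\lambda_1$ and $\lambda(W_2)$ are Rademacher sums whose variances are bounded below.

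By the Paley–Zygmund inequality, each exceeds half its standard deviation in absolute value with probability at least $3/16$. By Chebyshev's inequality, the coefficient bound fails for each group with probability at most $1/16$. The signs in the two groups are independent, so all the requirements hold with conditional probability at least $1/64$. ∎

## D Proof of Claim 4

By symmetry, take $\omega>0$. Put $\xi=L\omega$ and $t_*=1/(\xi\log L)$. Then $\xi\ge L$ and $t_*\le n^{3/2}L^{-2.04}$.

**Choice of scale.** There are two cases.

- If $t_*\ge L^{\gamma-2}$, take $k=1$ and $\ell=\lceil(t_*L^2)^{2/3}\rceil$. Then $L^{\gamma/2}\le\ell\le nL^{-0.02}\le L^{0.66}$.
- Otherwise, take $k\ge2$ with $L^{\gamma-k-1}\le t_*<L^{\gamma-k}$, and $\ell=\lceil(t_*L^{k+1})^{1/2}\rceil$. Then $L^{\gamma/2}\le\ell\le2L^{(1+\gamma)/2}$.

In both cases $k$ is bounded, and the number $t$ in Claim 3 is $\Theta(t_*)$.

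Divide the end of the order into $M=\lfloor n/(3\ell)\rfloor\ge cL^{\gamma/2}$ segments of length $3\ell$. Condition on the set of trades in each segment and on the order of the leftover trades at the start. The segments are then in independent uniform orders. With overwhelming probability they are all $\theta/2$-two-sided, and we assume this. Choose a constant $\rho>0$ such that the function $V$ of Claim 3 satisfies $|V|\ge c/2$ within distance $\rho$ of $x_0$.

**One segment.** Let $F$ be the random composition of a segment, and let $Tf=\mathbf E[f\circ F]$. Write $\|\cdot\|$ for the norm of $L^2(\mathbf R)$. Suppose that $f$ is smooth, is supported within $\rho$ of $x_0$, and satisfies
$$\|f'\|\ge\xi\|f\|/3,\qquad\|f''\|\le5\xi^2\|f\|.\tag{5}$$
We claim that
$$\|Tf\|^2\le\big(1-c/\log^2L\big)\|f\|^2.\tag{6}$$

Put $\nu^2=\mathbf E\|f\circ F-Tf\|^2$, and let $w$ be the product in Claim 3. All partial products have derivative $1+o(1)$. Telescoping therefore gives
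$$\|f\circ w-f\|\le2\sum_{i\text{ odd}}\|f\circ F_i-f\circ F_{i+1}\|\le2\sum_i\|f\circ F_i-Tf\| .$$
Each $F_i$ has the law of $F$, so $\mathbf E\|f\circ w-f\|\le2^{k+1}\nu$.

On the event of Claim 3, Taylor's formula with integral remainder gives
$$\|f\circ w-f\|\ge ct\|f'\|-Ct^2\|f''\|\ge c'\|f\|/\log L .$$
Hence $\nu\ge c''\|f\|/\log L$. Since
$$\|Tf\|^2=\mathbf E\|f\circ F\|^2-\nu^2\le\big(1+O(\ell/L)\big)\|f\|^2-\nu^2,$$
inequality (6) follows.

**Iteration.** Let $\chi$ be a fixed smooth cutoff that is supported within $\rho/2$ of $x_0$ and equals $1$ within $\rho/4$ of it. Put $f_0(x)=\chi(x)e^{i\xi x}$. Let $f_j$ be the expectation of $f_0\circ H$, where $H$ is the composition of the last $j$ segments. Then $f_j$ is obtained from $f_{j-1}$ by one operator $T$. As $H=\mathrm{id}+o(1)$, each $f_j$ is supported within $\rho$ of $x_0$.

For $\zeta\notin[\xi/2,2\xi]$, the phase $\xi H(x)-\zeta x$ has derivative at least $c(\xi+|\zeta|)$ in absolute value. Its higher derivatives are $O(\xi)$. Repeated integration by parts gives
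$$|\hat f_j(\zeta)|=O_N\big((\xi+|\zeta|)^{-N}\big)\qquad\text{for every }N .$$
Fix $N$. By Plancherel's theorem, $f_j$ satisfies (5) whenever $\|f_j\|\ge\xi^{-N}$.

If $\|f_j\|<\xi^{-N}$ for some $j$, then $\|f_M\|\le2\xi^{-N}$, because the remaining compositions have derivative $1+o(1)$. Otherwise (6) applies at every step. In either case,
$$\|f_M\|\le2\xi^{-N}+C\exp\big(-cL^{\gamma/2}/\log^2L\big).$$
Thus $\sup|f_M|^2\le2\|f_M\|\,\|f_M'\|=O(\xi\|f_M\|)$ is negligible. The conditional expectation of $e^{i\xi x_n}$ is the value of $f_M$ at the state reached after the leftover trades. ∎

## E Proof of Theorem 3

Put $\beta=\gamma/20$, and let $\alpha\in(0,\beta]$ be a sufficiently small constant. We first show that, for every $N$,
$$\mathbf Ee^{i\xi x_n}=O_N(\xi^{-N})\qquad\text{for }L^{11}\le\xi\le\exp(L^\alpha).\tag{7}$$
Let $t_*=1/(\xi\log L)$, and use segments of length $\Theta(L^{(1+\gamma)/2})$. They are all $\theta/2$-two-sided except with probability $\exp(-\Omega(\sqrt L))$.

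A *word* is a product of maps $F_iF_j^{-1}$, where the $F_i$ belong to a family of boundedly many uniform orders of one segment. An order of a random subset of the segment is extended to the segment by executing the other trades first. This does not change $F_iF_j^{-1}$. All words below have length at most $L^\beta$, so their partial products are within $o(1)$ of the identity in $C^1$. Near $J$ they are Möbius maps.

**Adjustable words.** Take a geometric sequence of sizes $t_i$ with ratio $L^{-\beta}$ that covers $[L^{-9},L^{-2}]$. Apply Claim 3 with $k\ge2$, choosing $\ell$ as in Appendix D, to disjoint random subsets of the segment. With probability at least $c$, we obtain for every $i$ a word $\mathrm{id}+t_i\tilde V_i$ of bounded length, with $\tilde V_i=O(1)$ and $|\tilde V_i(x_0)|\ge c$.

**Very small words.** The fields $X=1$, $Y=-x^2$ and $H=2x$ satisfy
$$[X,Y]=H,\qquad[X,H]=-2X,\qquad[Y,H]=2Y .$$
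Say that a word has *type* $E\in\{X,Y,H\}$, *size* $s$ and *error* $e$ if it equals $\exp(\pm s(E+E'))$ near $J$, with $E'\in\mathfrak{sl}_2$ of norm at most $e$. By the Baker–Campbell–Hausdorff formula, the commutator of two words of different types has the type of their bracket. Its size is $s_1s_2$ or $2s_1s_2$, according to that bracket, and its error is $O(e_1+e_2+s_1+s_2)$.

With probability at least $c$, four further random trades $P,P',Q,Q'$ are two sells and two buys, all of size at least $\theta$. Then $w=[P,Q]$ is a word of type $H$ and size $\Theta(L^{-2})$. The words $[P',w]$ and $[Q',w]$ have types $X$ and $Y$ and size $\Theta(L^{-3})$. All three have error $O(1/L)$.

We claim that for each type and each target $s\in[\exp(-2L^\alpha),1]$, there is a word of that type with size in $[sL^{-5},s]$, length at most $L^{\beta/2}$ and error $o(1)$.

For $s\ge L^{-20}$, a bounded number of commutators suffices. They give types $X$ and $Y$ at the orders $L^{-3},L^{-5},\dots$, and type $H$ at the orders $L^{-2},L^{-6},L^{-8},\dots$.

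For smaller $s$, write the desired type as a bracket of two types. Construct the first word with target $\sqrt s$, and let $s_1$ be its actual size. Construct the second with target $s/s_1$ or $s/(2s_1)$, according to the bracket. Their commutator has size in $[sL^{-5},s]$. Both targets lie in $[s^{2/3},1]$, so the recursion has depth $O(\log\log(1/s))$. Each level multiplies the bounds on length and error by a constant. The length is therefore at most $L^{C\alpha}$ and the error at most $L^{C\alpha-1}$. This proves the claim for small $\alpha$.

**Combining them.** Take a word of type $H$ with target $t_*L^{11}$ and actual size $s$. Commuting it with $[P',w]$ and $[Q',w]$ gives words of types $X$ and $Y$, both of size $\Theta(sL^{-3})$. Since $t_*/(sL^{-3})\in[L^{-8},L^{-3}]$, we can choose $i$ with
$$L^{-3\beta/2}t_*\le t_i\,sL^{-3}\le L^{-\beta/2}t_* .$$
By (3) and (4), the commutator of the $i$th adjustable word with one of these two words equals $\mathrm{id}+tV$ near $x_0$. Here $L^{-2\beta}t_*\le t\le t_*$, $V=O(1)$ and $|V(x_0)|\ge c$. Its length is at most $L^\beta$.

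Now repeat Appendix D. For the word just built, the telescoping bound is $CL^\beta\sum_i\|f\circ F_i-Tf\|$, with the sum over the bounded family of orders. So $\nu\ge cL^{-3\beta}\|f\|/\log L$, and (6) holds with the factor $1-L^{-7\beta}$. There are $\Omega(L^{10\beta})$ segments, which gives
$$\|f_M\|\le2\xi^{-N}+C\exp(-cL^{3\beta}).$$
This proves (7).

**Conclusion.** Use the notation from the proof of Theorem 1. Put $\Omega=\exp(L^\alpha/2)$ and $p_1(x)=\mathbf EK_{1/\Omega}(x-\bar Z)$. By Claim 4 and (7), the integral of $|\psi|$ over $1/r\le|\omega|\le2\Omega$ is negligible. Hence $\sup|p_1-p|$ is negligible. Since $|\bar Z|\le L^2$ always and $K$ decreases rapidly, $\int|p_1-p|$ is negligible too.

Apply (2) to $p_1$. The integral term vanishes, and the error is $O(L/\Omega)$ per interval. We may therefore sum over $\exp(L^{\alpha/2})$ intervals. The rest of the proofs of Theorems 1 and 2(a) is unchanged. ∎

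## F Proof of Claim 5

Divide the block into three parts.

- The first part, $\mathcal T$, consists of trades of size at least $\theta$. Its sell volume and its buy volume both lie in $[v,v+1]$.
- The second part, $\mathcal G$, consists of sells with total volume $u\in[C_1\Lambda L/n,\;C_1\Lambda L/n+1]$, where $C_1$ is a large constant.
- The third part contains the other trades, with volumes $A'$ and $B'$.

This is possible because $u,v=o(n)$. We have $A',B'=\Theta(n)$, and $\mathcal T$ is $\theta/3$-two-sided with $\Theta(v)$ trades. We execute $\mathcal T$ first. Under a uniform order of $\mathcal T$, Claim 1 shows that its mean displacement is $m_{\mathcal T}=O(1)$, and its parameter $\sigma$ lies in $[L^{-1/4},1]$.

**Coarse steering.** Order the third part by always taking a trade from the side that has executed the smaller fraction of its volume. The two fractions then differ by $O(1/n)$ at all times, so this part has $U=A'B'/2+O(n)$. Placing $\mathcal G$ before it or after it gives
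$$U=\frac{(A'+u)B'}2\pm\frac{uB'}2+O(n)$$
for the last two parts together.

For an order of these two parts, let $\Phi(y)$ be the final value of $Z$ when $\mathcal T$ has displacement $y$. Then $\Phi'=1+o(1)$. We have $n^3\le L^2$, $B'=B-v+O(1)$ and $A'+u-B'=S+O(1)$. So for the two placements of $\mathcal G$, Claim 1 gives
$$\Phi(m_{\mathcal T})=m_0\mp\frac{\kappa uB'}{2L}+O(1).$$
For large $C_1$, these values lie on opposite sides of $z$. Move the trades of $\mathcal G$ from the first placement to the second by adjacent exchanges. Each exchange changes $\Phi(m_{\mathcal T})$ by $O(1/L)$. Some intermediate order therefore has $|\Phi(m_{\mathcal T})-z|=O(1/L)$, and we fix it.

**Fine steering.** The set of $y$ with $|\Phi(y)-z|<\eta/2$ contains an interval of length $\min(\eta,1/L)/2$ within $O(1/L)$ of $m_{\mathcal T}$. Apply Theorem 1 to $\mathcal T$, with a smaller $\gamma$ and a larger $D$. A uniform order of $\mathcal T$ lands in this interval with probability $\Omega(L^{-D-1})$. By Hoeffding's inequality, with overwhelming probability all its partial sums are at most $L^{0.3}$ in absolute value. So some order of $\mathcal T$ has both properties.

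**Overshoot.** Note that $u\ge L/n\ge L^{1/3}$. In the resulting order, every partial sum of the $\Delta_i$ is within $O(u)$ of the interval between $0$ and $S$. By Claim 1, $L(x_j-x_0)$ differs from the $j$th partial sum by $O(n^2/L)=O(u)$. Every state is thus within $O(u/L)$ of the interval between $x_0$ and $x_n$. The overshoot is $O(u/L)=O(\Lambda/n)$. ∎
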